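# The Minimax Regret of Differentially Private Online Federated Learning with Smooth Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the regret that differential privacy costs in high-dimensional online federated learning with smooth convex losses. Suppose that $n$ learners each serve $\tau$ clients in each of $R$ rounds, and that the model has dimension $d$. Put $\kappa=\sqrt d/(n\tau\epsilon)$ if the server is trusted and $\kappa=\sqrt d/(\sqrt n\,\tau\epsilon)$ if it is not. We give an $(\epsilon,\delta)$-private algorithm with regret $\tilde O(\min\{R,\sqrt R+\kappa^{3/4}R^{1/4}\})$ in every dimension. For polynomially small $\delta$, we prove a matching lower bound for all interactive protocols whenever $R\le d^{3/5}$. We also show that gradient descent with correlated noise misses this rate by a polynomial factor, whichever matrix factorization it uses.

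## I. INTRODUCTION

In online federated learning (OFL), a server and several learners maintain a model for a stream of clients whose data need not be identically distributed [1], [3]. The model is published after every round, so each client must be protected against the whole sequence of releases.

The standard tool is temporally correlated noise, generated by a binary tree [4], [5] or a general matrix factorization [6]. Zhang, Zhu and Johansson [1] brought it to OFL with smooth losses and obtained static regret of order $R^{3/4}$ under strong convexity. They asked about untrusted servers, later studied in [2], and about factorizations designed for utility. Behind both questions is a more basic one: what is the smallest regret that any private protocol can achieve?

The literature does not answer this even for one machine with $T$ clients. For Lipschitz convex losses, the known upper bounds are $\tilde O(d^{1/4}\sqrt{T/\epsilon})$ [5] and $\tilde O(\sqrt T+\sqrt d\,T^{1/3}/\epsilon^{2/3})$ [8], the latter improving on [7]. The standard lower bound, $\sqrt T+\sqrt d/\epsilon$, comes from the offline problem [11]. A privacy cost that is only polylogarithmic in $T$ is known for linear losses [9] and for iid data [10]. One might expect the same for smooth losses.

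**Contribution.** We show that the privacy cost for smooth losses grows as the fourth root of the horizon in high dimension.

- We give an algorithm with regret $\tilde O(\sqrt R+\kappa^{3/4}R^{1/4})$ for both trusted and untrusted servers. On one machine this is $\tilde O(\sqrt T+d^{3/8}T^{1/4}/\epsilon^{3/4})$.
- We prove a matching lower bound in both trust models. It allows arbitrary computation, storage and interaction.
- We show that the method of [1] has worst-case regret $\Omega((\kappa^2R)^{1/3})$ for $R\ge\kappa$, for every factorization and step size.

The algorithm builds on the proximal sampler [12], [13], on private exponential weights and Langevin sampling [7], [14], [15], and on the low sensitivity of gradient differences [16]. From [9] it takes the observation that only the marginal law of correlated noise matters on a fixed stream. The lower bound builds on fingerprinting and score attacks [17]–[19] and their federated version [20]. As in [21], later clients act as queries about other clients' data.

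**Notation.** Vectors are columns, $\|\cdot\|$ is the Euclidean or operator norm, and $\|x\|_\Sigma^2=x^\top\Sigma x$. Matrices carry the trace inner product and its norm $\|\cdot\|_F$. We write $\mathrm{KL}$ for relative entropy and $W_2$ for the quadratic Wasserstein distance. The letter $C$ denotes absolute constants. A tilde on asymptotic notation hides powers of $\log(dR/\delta)$.

## II. PROBLEM FORMULATION

**Online federated learning:** In round $r\in\{0,\dots,R-1\}$ the server releases $x^r\in\mathbb R^d$. Learner $i\in\{1,\dots,n\}$ then receives $\tau$ clients with losses $f_i^{r,t}$. Put $f^r=\frac1{n\tau}\sum_{i,t}f_i^{r,t}$ and

$$\mathrm{Reg}=\sum_{r=0}^{R-1}f^r(x^r)-\min_{\|u\|\le D}\sum_{r=0}^{R-1}f^r(u).$$

The static regret of [1] equals $\tau\,\mathrm{Reg}$ when an optimal model has norm at most $D$. We bound $\mathbb E\,\mathrm{Reg}$ on arbitrary streams fixed in advance.

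**Privacy threat model:** Call a party that sees raw data a *curator*. With a trusted server, the server and learners together form one curator, and we put $\nu=1$. With an untrusted server, each learner is a curator, and $\nu=n$. In both cases

$$\kappa=\frac{\sqrt{\nu d}}{n\tau\epsilon}.$$

A protocol is a sequence of public messages of bounded length, called the transcript, which includes the models. Earlier messages determine who sends the next one. The sender computes it from the earlier messages, its private coins and, if it is a curator, the losses it has received.

**Definition II.1.** A protocol is $(\epsilon,\delta)$-DP if the transcripts $\mathcal T,\mathcal T'$ on any two streams differing in one client satisfy

$$\Pr[\mathcal T\in O]\le e^\epsilon\Pr[\mathcal T'\in O]+\delta$$

for every event $O$. It is *adaptively* $(\epsilon,\delta)$-DP if, for each curator, the same holds against an adversary who plays all other parties. This adversary chooses the losses, including the differing pair, after seeing earlier messages.

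Our algorithm satisfies the adaptive notion, and our lower bound needs only the weaker one. Throughout, $0<\epsilon\le1$ and $0<\delta\le1/2$.

## III. ALGORITHM

### A. Proposed algorithm

We rescale so that $D=1$ and gradients have norm at most $1$. A *step* consists of $m$ rounds, a *block* of $M$ steps, and a *window* of $K$ blocks. There are $K$ windows, and we pad the stream with zero losses. Given $\eta>0$, set

$$s^2=\frac1{Kd},\qquad \beta=\frac{\eta}{s^2},\qquad \beta_0=\frac{\beta}{2K}=\frac{\eta d}2 .$$

Let $F$ be the sum of the $f^r$ over all completed windows. Let $G_j$ be their sum over the first $j$ steps of the current block. Define the densities

$$\pi(x)\propto e^{-\beta_0F(x)-\frac d2\|x\|^2},\qquad 
\pi_{G,c}(x)\propto\pi(x)\,e^{-\beta G(x)-\frac{\|x-c\|^2}{2s^2}}.$$

For a client loss $f$, a point $y$ and a level $\ell>0$, define the remainder and its $\ell$-Lipschitz truncation by

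$$f^y(x)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle,\qquad \bar f^y(x)=\inf_w\{f^y(w)+\ell\|x-w\|\}.$$

We obtain $\bar F^y$ and $\bar G_j^y$ by replacing every client loss $f$ in $F$ and $G_j$ with $\bar f^y$.

**Algorithm 1** (inputs $K,M,m,\eta,\ell$)

1. **for** each window:
2. &emsp;Draw $z\sim\pi$.
3. &emsp;**for** each block of the window:
4. &emsp;&emsp;Draw a pivot $y\sim\pi_{0,z}$.
5. &emsp;&emsp;**for** $j=0,\dots,M-1$:
6. &emsp;&emsp;&emsp;Publish $c_j=z+\xi_j-s^2\big(\beta_0\nabla F(y)+\beta\nabla G_j(y)\big)$.
7. &emsp;&emsp;&emsp;Draw $x$ with density proportional to $\exp\big(-\beta_0\bar F^y(x)-\beta\bar G_j^y(x)-\frac d2\|x\|^2-\frac{\|x-c_j\|^2}{2s^2}\big)$.
8. &emsp;&emsp;&emsp;Project $x$ onto the ball of radius $R^5$ and release it for the next $m$ rounds.
9. &emsp;&emsp;Draw a fresh $\xi\sim\mathcal N(0,s^2I)$ and replace $z$ by a sample from $\pi_{G_M,z+\xi}$.

Without the truncation, Line 7 samples exactly from $\pi_{G_j,z+\xi_j}$. Recent losses have the large weight $\beta$ and move the model quickly. Old losses have the small weight $\beta_0$ and suppress the noise in directions of high curvature. Smoothness makes the remainders insensitive near the pivot, so Line 7 can be repeated many times.

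### B. Correlated noise and sampling

Line 6 uses the binary tree mechanism. Let $h_0=\lceil\log_2M\rceil+2$. At the start of a block, each curator publishes its part of $s^2\beta_0\nabla F(y)$. When a dyadic interval of steps ends, it publishes its part of $s^2\beta\sum\nabla f^r(y)$ over that interval. Each message carries independent $\mathcal N(0,s^2I/(h_0\nu))$ noise.

The point $c_j$ uses at most $h_0$ messages per curator, and the server adds noise to bring the variance up to $s^2$. The $\xi_j$ are therefore correlated, but each is $\mathcal N(0,s^2I)$ and independent of $(z,y)$.

Each density in Lines 2, 4, 7 and 9 is proportional to $e^{-U}$, where $U=U_0+\sum_{i=1}^{\nu}U_i$. Here $U_0$ is a public quadratic with Hessian $\alpha I$, and $U_i$ is convex and known to curator $i$. The server draws a starting point with density proportional to $e^{-U_0}$ and runs the Langevin iteration

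$$x\leftarrow x-h\nabla U_0(x)-h\sum_{i=1}^\nu\big(\nabla U_i(x)+\zeta_i\big),\qquad \zeta_i\sim\mathcal N\Big(0,\frac{2I}{h\nu}\Big).\tag{1}$$

Curator $i$ sends only $\nabla U_i(x)+\zeta_i$. Let $\Lambda=C_0\log(2dR)$ for a large constant $C_0$, and let $L_U$ be a public bound on the smoothness of $U$. We take $h=\alpha e^{-2\Lambda}/(8dL_U^2)$ and perform $\lceil3\Lambda/(\alpha h)\rceil$ iterations.

The curators thus keep their past data and send polynomially many messages between releases.

## IV. ANALYSIS

**Assumption IV.1.** Every $f_i^{r,t}$ is convex and $L$-smooth.

**Assumption IV.2.** Every $f_i^{r,t}$ satisfies $\|\nabla f_i^{r,t}\|\le B_g$.

Put $H=LD/B_g$. We assume $H\ge1$, which for upper bounds can always be arranged by increasing $L$. All results are stated for $B_g=D=1$. In general the regret is multiplied by $B_gD$. Proofs are in the Appendix.

Let

$$\Psi=\sqrt R+(H\kappa^3R)^{1/4}.$$

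If $\Psi\ge R$, we always release $0$, which has regret at most $R$. Otherwise we run Algorithm 1 with $M=\lceil K/H^2\rceil$, where $K$ is the least positive integer for which $K\sqrt M\ge R/\Psi$, and with

$$m=\Big\lceil\frac R{K^2M}\Big\rceil,\qquad \frac1\eta=\Lambda^2\Psi\sqrt{\log(2/\delta)},\qquad \ell=\min\Big\{2,\,10H\sqrt{\Lambda/K}\Big\}.$$

### A. Utility

The *ideal algorithm* is Algorithm 1 with exact sampling, no truncation and no projection. For a convex Lipschitz function $G$, write

$$\Phi_G(c)=-\frac1\beta\log\mathbb E_{\pi_{0,c}}e^{-\beta G}.$$

The key observation is that Line 9 behaves like a step of online gradient descent on distributions. Its inequality contains no term for the injected noise.

**Lemma IV.3.** Let $z\sim q$ have finite second moment, let $c=z+\xi$ with independent $\xi\sim\mathcal N(0,s^2I)$, and let $q^+$ be the law of a sample from $\pi_{G,c}$. For every distribution $\mu$ with $\mathrm{KL}(\mu\|\pi)<\infty$,

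$$\mathbb E\,\Phi_G(c)\le\mathbb E_\mu G+\frac{\mathrm{KL}(\mu\|\pi)}\beta+\frac{W_2^2(q,\mu)-W_2^2(q^+,\mu)}{2\eta}.$$

**Lemma IV.4.** The ideal algorithm satisfies

$$\mathbb E\,\mathrm{Reg}\le1+\frac{1+2\log R}\eta+\frac\eta2m^2K^2M .$$

### B. Privacy

**Lemma IV.5.** Algorithm 1 is adaptively $(\epsilon,\delta)$-DP for $\nu=1$ and for $\nu=n$.

### C. Utility-privacy

**Theorem IV.6 (Upper bound).** Under Assumptions IV.1 and IV.2, the protocol above is adaptively $(\epsilon,\delta)$-DP and satisfies

$$\mathbb E\,\mathrm{Reg}\le C\log^3(2dR)\sqrt{\log(2/\delta)}\;\min\Big\{R,\ \sqrt R+(H\kappa^3R)^{1/4}\Big\}.$$

**Theorem IV.7 (Lower bound).** Let $d$ exceed an absolute constant and let $\delta\le\epsilon^2/(\nu d^{10})$. The worst-case expected regret of every $(\epsilon,\delta)$-DP protocol, over streams satisfying Assumptions IV.1 and IV.2, is at least

- (a) $\sqrt R/C$ in all cases;
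- (b) $R/\log^Cd$ if $R\le\kappa$;
- (c) $(H\kappa^3R)^{1/4}/\log^Cd$ if $H^7\le R/\kappa\le d^{2/5}H^{3/5}$.

In the range of (c), the bounds match in every parameter up to logarithmic factors. Within that range they have three consequences.

- Curvature raises the privacy cost from $\kappa$ to $\kappa(HR/\kappa)^{1/4}$.
- Privacy is free, up to logarithmic factors, exactly when $R\gtrsim H\kappa^3$.
- Distrusting the server multiplies the privacy cost by $n^{3/8}$.

**Corollary IV.8 (Minimax regret).** Let $1\le H=O(1)$ and $R\le d^{3/5}$, with $d$ and $\delta$ as in Theorem IV.7. For all $n,\tau,\epsilon$ and both trust models, the minimax regret is

$$\tilde\Theta\Big(\min\big\{R,\ \sqrt R+\kappa^{3/4}R^{1/4}\big\}\Big).$$

Now consider the method of [1],

$$x^{r+1}=x^r-\tilde\eta\big(g^r+(b^{r+1}-b^r)\boldsymbol\xi\big),\qquad x^0=0,\quad b^0=0.\tag{2}$$

Here $g^r$ averages the round's gradients along local gradient steps started at $x^r$. The $b^r$ are the rows of $\mathbf B$, where $\mathbf{BC}$ is the lower-triangular matrix of ones. The entries of $\boldsymbol\xi$ are iid $\mathcal N(0,V^2)$, and $b^r\boldsymbol\xi$ is read as a vector in $\mathbb R^d$. Let $\gamma$ be the largest column norm of $\mathbf C$. Standard Gaussian calibration gives $V\ge\gamma\kappa/\sqrt d$, even when it fully exploits the averaging over clients.

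**Proposition IV.9.** Let $R\ge2$ and $V\ge\gamma\kappa/\sqrt d$. For every factorization and all step sizes, (2) has worst-case expected regret at least

$$C^{-1}\min\big\{R,\ \sqrt{\kappa R},\ (H\kappa^2R)^{1/3}\big\}.$$

**Remark IV.10.** Take $H=O(1)$ and $R\ge\kappa$. The bound in Proposition IV.9 exceeds our privacy term by the factor $(R/\kappa)^{1/12}$, so no redesign of the factorization makes (2) optimal.

On one machine, our privacy term improves on [5] by $(T/\kappa)^{1/4}$ and on [8] by $d^{1/8}(\epsilon T)^{1/12}$. Those results do not need smoothness. The dynamic regret bounds of [1], [2] use a different benchmark and cover some nonconvex losses, so they are not comparable with ours.

## V. CONCLUSIONS

We have determined the minimax regret of private OFL with smooth convex losses in high dimension, for trusted and untrusted servers. The optimal protocol combines correlated noise with repeated, low-sensitivity use of old data.

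For $H=O(1)$, our bounds do not match when $\kappa d^{2/5}<R<\kappa^3$. We also leave open the dependence on large $H$, and whether the optimal rate is achievable with one message per learner and round.

## APPENDIX

Let $p\propto e^{-U}$, where $U$ is $\alpha$-strongly convex with minimizer $x^*$. We use the following standard facts. For the first three see [22].

- **(F1)** $\log\mathbb E_pe^{g-\mathbb E_pg}\le a^2/(2\alpha)$ for every $a$-Lipschitz $g$.
- **(F2)** $W_2^2(\mu,p)\le\frac2\alpha\mathrm{KL}(\mu\|p)$.
- **(F3)** $\mathrm{KL}(\mu\|p)\le\frac1{2\alpha}\mathbb E_\mu\|\nabla\log(\mu/p)\|^2$.
- **(F4)** $\mathbb E_p\|x-x^*\|^2\le d/\alpha$. Adding an $a$-Lipschitz convex function to $U$ moves $x^*$ by at most $a/\alpha$.

We also record what the parameter choice gives. The quantity $K\sqrt M$ equals $1$ at $K=1$ and grows by a factor below $3$ when $K$ increases by one. Hence $K^{3/2}/H\le K\sqrt M\le3R/\Psi$. Using $\Psi^2\ge R$ and $\Psi^4\ge H\kappa^3R$, we get

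$$M\le K\le R,\qquad mK\sqrt M\le4\Psi,\qquad\kappa\sqrt K\le2\Psi,\qquad M\ell^2\le100\Lambda+4.\tag{3}$$

In particular $\eta mK\sqrt M\le1$, so $\eta Mm\le\sqrt M/K\le1/\sqrt K$.

### A. Utility: proofs of Lemmas IV.3 and IV.4

*Proof of Lemma IV.3.* Let $(z,u)$ be an optimal coupling of $q$ and $\mu$, independent of $\xi$. Let $\mu_c$ be the law of $u$ given $c$. The definition of $\pi_{G,c}$ gives

$$\beta\Phi_G(c)=\beta\,\mathbb E_{\mu_c}G+\mathrm{KL}(\mu_c\|\pi_{0,c})-\mathrm{KL}(\mu_c\|\pi_{G,c}).\tag{4}$$

By (F2) and the joint convexity of $W_2^2$,

$$\mathbb E\,\mathrm{KL}(\mu_c\|\pi_{G,c})\ge\frac{W_2^2(\mu,q^+)}{2s^2}.$$

If $u'\sim\pi$, then $\pi_{0,c}$ is the law of $u'$ given $u'+\xi=c$. Applying the chain rule in both orders gives

$$\begin{aligned}\mathbb E\,\mathrm{KL}(\mu_c\|\pi_{0,c})&\le\mathrm{KL}\big(\mathrm{Law}(u,z+\xi)\,\|\,\mathrm{Law}(u',u'+\xi)\big)\\&=\mathrm{KL}(\mu\|\pi)+\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(z+\xi\mid u)\,\|\,\mathcal N(u,s^2I)\big)\\&\le\mathrm{KL}(\mu\|\pi)+\frac{\mathbb E\|z-u\|^2}{2s^2}.\end{aligned}$$

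The last step uses convexity of relative entropy. Take expectations in (4) and use $\beta s^2=\eta$. ∎

*Proof of Lemma IV.4.* Fix $c$. The function $G_{j+1}-G_j$ is $m$-Lipschitz, so (F1) gives

$$\mathbb E_{\pi_{G_j,c}}[G_{j+1}-G_j]\le\Phi_{G_{j+1}}(c)-\Phi_{G_j}(c)+\eta m^2/2.$$

Every $z+\xi_j$ has the law of $z+\xi$. Summing over $j$, the expected loss of a block is at most $\mathbb E\,\Phi_{G_M}(z+\xi)+\eta m^2M/2$.

Let $F_w$ be the total loss of the current window, and let $\pi^+\propto\pi e^{-\beta_0F_w}$. Apply Lemma IV.3 to each of the $K$ blocks with $\mu=\pi^+$. The first block starts from $q=\pi$, and (F2) gives

$$\frac{W_2^2(\pi,\pi^+)}{2\eta}\le\frac K\beta\,\mathrm{KL}(\pi^+\|\pi).$$

The Wasserstein terms telescope, so

$$\sum_{\text{blocks}}\mathbb E\,\Phi_{G_M}(z+\xi)\le\mathbb E_{\pi^+}F_w+\frac{\mathrm{KL}(\pi^+\|\pi)}{\beta_0}=-\frac1{\beta_0}\log\mathbb E_\pi e^{-\beta_0F_w}.$$

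Over the windows, the right side telescopes to $-\beta_0^{-1}\log\mathbb E_{\pi_0}e^{-\beta_0\sum_rf^r}$, where $\pi_0=\mathcal N(0,I/d)$. For any $\mu$, this is at most $\mathbb E_\mu\sum_rf^r+\mathrm{KL}(\mu\|\pi_0)/\beta_0$.

Choose $\mu=\mathcal N(u,I/(dR^2))$ with $\|u\|\le1$. The first term is at most $\sum_rf^r(u)+1$, and $\mathrm{KL}(\mu\|\pi_0)\le\frac d2(1+2\log R)$. Adding $\eta m^2M/2$ for each of the $K^2$ blocks finishes the proof. ∎

### B. Privacy: proof of Lemma IV.5

Each curator message is a sum of per-client vectors plus fresh Gaussian noise. Each vector depends only on that client's loss and on earlier messages.

Define the *cost* of a message to a client as its squared sensitivity divided by the noise variance. Suppose the total cost is always at most $2\rho$. Adaptive composition of Rényi divergences then gives $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP [24]. The bounds below hold for arbitrary query points and other losses, so they apply to the adaptive adversary.

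Put $\omega=\nu/(n\tau)^2=\kappa^2\epsilon^2/d$. Suppose a client enters $U$ as $w/(n\tau)$ times an $a$-Lipschitz function. One iteration of (1) costs $2h\omega w^2a^2$, so one sample costs at most $8\Lambda\omega w^2a^2/\alpha$. We have $\alpha=d$ in Line 2 and $\alpha\ge s^{-2}$ elsewhere. We have $a=\ell$ in Line 7 and $a=1$ elsewhere.

The tree messages of one block cost at most $4h_0^2\omega w^2s^2$. By (3), a block in which the client has weight $w$ therefore costs at most

$$\big(8\Lambda(2+M\ell^2)+4h_0^2\big)\omega w^2s^2\le C\Lambda^2\omega w^2s^2.$$

A client has weight $\beta$ in one block. It has weight $\beta_0$ in at most $K^2$ blocks and $K$ executions of Line 2. Its total cost is at most

$$C\Lambda^2\omega\Big(\beta^2s^2+K^2\beta_0^2s^2+\frac{K\beta_0^2}d\Big)=\frac32C\Lambda^2K\eta^2\kappa^2\epsilon^2\le\frac{6C\epsilon^2}{\Lambda^2\log(2/\delta)}.$$

Here $C$ does not depend on $C_0$, so a large $C_0$ proves the lemma. ∎

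### C. Upper bound: proof of Theorem IV.6

By Lemma IV.4 and (3), the ideal algorithm satisfies the claimed regret bound. We show that the three departures from it add $O(1)$.

*Sampling.* Let $U$ be $\alpha$-strongly convex and $L_U$-smooth, and let $h\le\alpha/(4L_U^2)$. By [23, Theorem 1], the law $p_k$ after $k$ iterations of (1) satisfies

$$\mathrm{KL}(p_k\|p)\le e^{-\alpha hk}\,\mathrm{KL}(p_0\|p)+8hdL_U^2/\alpha.$$

This also applies in Line 7, because infimal convolution with a norm preserves convexity and smoothness. The function $U-U_0$ is $2\beta R$-Lipschitz, so (F3) gives $\mathrm{KL}(p_0\|p)\le e^\Lambda$. By Pinsker's inequality, each sample has total variation error at most $e^{-\Lambda}$.

*Truncation.* Put $\varrho=\sqrt{\Lambda/K}$. By (F1) and (F4), a sample from an $s^{-2}$-strongly log-concave law lies within $3\varrho$ of its mode, except with probability $e^{-\Lambda}$. This applies to $y$ and to $\xi_j$.

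By (F4), the modes of $\pi_{0,z}$ and $\pi_{G_j,z+\xi_j}$ differ by at most $\eta Mm+\|\xi_j\|$. The latter mode is thus within $7\varrho$ of $y$, except with probability $2e^{-\Lambda}$.

On the ball of radius $10\varrho$ about $y$ we have $\|\nabla f^y\|\le\ell$, and hence $\bar f^y=f^y$. The truncated and untruncated densities are then proportional on this ball and have the same mode. Each gives the ball mass at least $1-e^{-\Lambda}$, so they differ by at most $2e^{-\Lambda}$ in total variation.

There are at most $4R^3$ samples. Coupling them one at a time, the real and ideal samples all agree except with probability $CR^3e^{-\Lambda}$.

*Projection.* By (F4), the mode of $\pi$ has norm at most $R$, and that of $\pi_{G_j,c}$ has norm at most $\|c\|+R$. Induction over a window gives $(\mathbb E\|x^r\|^2)^{1/2}\le6R^2$ for the ideal models. Projecting them changes the expected total loss by at most $R\cdot36R^4/R^5=36$. After projection, a failure of the coupling costs at most $2R^6$, which contributes $O(1)$ in expectation. ∎

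### D. Lower bound: proof of Theorem IV.7

For (a), give all clients in a round the same loss $\pm x_1$, with independent uniform signs across rounds. The protocol has expected loss zero, while the best model has expected loss at most $-\sqrt{R/2}$.

For (b) and (c), the stream will reward movement in random directions and penalize movement outside a hidden subspace. A private protocol learns each direction only faintly, so it must move far to earn the reward. It cannot learn enough about the subspace to do this cheaply.

Put $J=\lceil\log_2d\rceil$ and $Q=4J^2$. We assume $d=Qd_0$ for an integer $d_0$. Ignoring fewer than $Q$ coordinates changes only constants.

#### Step 1: what a private transcript reveals

**Lemma A.1.** Let each client's loss be a fixed function of a random record, and let the records be independent given a latent variable $\theta$. For each client $c$ in a fixed set of $R'$ rounds, let $S_c$ be a vector determined by its record and $\theta$. Suppose that, given $\theta$,

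$$\mathbb ES_c=0,\qquad\mathbb E|\langle S_c,w\rangle|\le a\|w\|\ \text{ for all }w,\qquad(\mathbb E\|S_c\|^2)^{1/2}\le ad^2.$$

Then every bounded function $Y$ of the transcript and $\theta$ satisfies, with an absolute constant $C_1\ge1$,

$$\Big|\mathbb E\Big\langle Y,\sum_cS_c\Big\rangle\Big|\le C_1J^2\,\frac{a\sqrt d\,R'}{\kappa}\,\big(\mathbb E\|Y\|+d^{-3}\sup\|Y\|\big).$$

*Proof.* Condition on $\theta$. Each curator holds $N=R'n\tau/\nu$ of these clients.

First let $\|Y\|\le1$. Put $X=\langle Y,S_c\rangle$, and define $X'$ in the same way but with $Y$ computed after resampling record $c$. Then $\mathbb EX'=0$ and $\mathbb E|X'|\le a\mathbb E\|Y\|$. Integrate the DP inequality over the tails of the positive and negative parts. Since $\int_0^\infty\min\{\delta,\Pr[\|S_c\|>v]\}\,dv\le\sqrt\delta\,ad^2$, we obtain

$$\mathbb EX\le\sinh(\epsilon)\,\mathbb E|X'|+2\sqrt\delta\,ad^2\le2\epsilon a\,\mathbb E\|Y\|+2\sqrt\delta\,ad^2.\tag{5}$$

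Let $Z_i$ be the conditional expectation, given the transcript, of the sum of $S_c$ over curator $i$'s clients. Put $t=4N\epsilon a$ and $\chi=\sqrt\delta\,d^2/\epsilon\le d^{-3}/\sqrt\nu$. Sum (5) over these clients with $Y=\mathbf 1\{\|Z_i\|>t\}Z_i/\|Z_i\|$. Rearranging gives

$$\mathbb E\big[\|Z_i\|\,\mathbf 1\{\|Z_i\|>t\}\big]\le\chi t.\tag{6}$$

Let $Z_{i,k}$ be the same conditional expectation given only the first $k$ messages. By induction on $k$, the parties' private states are conditionally independent given these messages, and a message changes only the conditional law of its sender's state. So the martingale $(Z_{i,k})_k$ moves only when curator $i$ speaks.

We replace it by a bounded martingale with the same property. Let $\Delta_k$ be its increments, and let $k^*$ be the first time its norm exceeds $2t$. Optional stopping for the submartingale $(\|Z_{i,k}\|-t)_+$, together with (6), gives

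$$\Pr[k^*<\infty]\le\chi,\qquad\mathbb E\big[\|\Delta_{k^*}\|\,\mathbf 1\{k^*<\infty\}\big]\le4\chi t.$$

Let $e_k$ be the conditional mean of $\Delta_k\mathbf 1\{k=k^*\}$ given the first $k-1$ messages, so that $\mathbb E\sum_k\|e_k\|\le4\chi t$. Define

$$Z_i'=\sum_k\big(\Delta_k\mathbf 1\{k<k^*\}+e_k\big)\,\mathbf 1\Big\{\sum_{l\le k}\|e_l\|\le t\Big\}.$$

This is a sum of martingale differences, and $\|Z_i'\|\le3t$. Outside an event of probability at most $5\chi$, we have $Z_i'-Z_i=\sum_ke_k$. With (6), this gives $\mathbb E\|Z_i-Z_i'\|\le25\chi t$.

For $q\ge2$, the $L^q$ norms of a Hilbert-valued martingale and of its square function agree within a factor $q-1$ [25]. The martingales $Z'_i$ never move simultaneously, so their squared square functions add. Therefore

$$\Big\|\sum_iZ_i'\Big\|_{L^q}\le3q^2\sqrt\nu\,t.$$

Take $q=4J$ and $t'=3eq^2\sqrt\nu\,t$. Then

$$\mathbb E\Big(\Big\|\sum_iZ_i\Big\|-t'\Big)_+\le t'e^{-q}+25\nu\chi t\le t'd^{-3}.$$

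Finally, $\mathbb E\langle Y,\sum_cS_c\rangle=\mathbb E\langle Y,\sum_iZ_i\rangle$ and $\sqrt\nu N\epsilon=\sqrt d\,R'/\kappa$. ∎

#### Step 2: the stream

Let $\Gamma=C_2J^8$ for a large constant $C_2$. Choose $\lambda_0$ and $B_0$ as follows.

- In case (c), put $\lambda_0=\sqrt{H\kappa/R}$ and $B_0=H/\lambda_0^3$. The hypotheses give $\lambda_0\le H^{-3}$ and $B_0\le d\lambda_0^2$.
- In case (b), we may take $H=1$. Put $\lambda_0=R/\kappa$ and $B_0=1$.

In both cases $\kappa\lambda_0B_0=R$, and the claimed bound is $\kappa\lambda_0\sqrt{B_0}=\sqrt{\kappa\lambda_0R}$ up to logarithms. If $\kappa\lambda_0<\Gamma^4$, it follows from (a). Otherwise, reusing the letter $m$, set

$$m=\lfloor\kappa\lambda_0/\Gamma^4\rfloor,\qquad\lambda=m/\kappa,\qquad B=\lceil B_0/(8\Gamma^8)\rceil.$$

Then $Bm\le R$, $\lambda\le\Gamma^{-4}$, and

$$B\le\max\{1,d\lambda^2\},\qquad\max\Big\{\frac{\sqrt B\lambda^2}H,\ \frac{B\lambda^3}H,\ B^{3/2}\lambda^5\Big\}\le\Gamma^{-8}.\tag{7}$$

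It suffices to prove that the regret is at least $m\sqrt B/(CJ)$.

For each integer $j\ge0$ with $2^j\le B$, draw an independent Haar-distributed orthonormal basis. There are at most $J$ such indices. Split basis $j$ into $Q$ layers of $d_0$ vectors, with projectors $\Pi_{j,1},\dots,\Pi_{j,Q}$, and put

$$\Sigma_j=\sum_{l=1}^Q2^{1-l}\,\Pi_{j,l},\qquad p_j=\min\Big\{1,\frac{2^{j/2}}{\Gamma B\lambda}\Big\}\ge\frac1d.$$

Also draw independent $v_1,\dots,v_B\sim\mathcal N(0,I/d)$. The bases and these vectors form $\theta$.

The stream has $B$ phases of $m$ rounds, followed by zero losses. The record of a client in phase $b$ consists of the following, drawn independently:

- a vector $w\sim\mathcal N(v_b,I/d)$;
- for each $j$, a bit $\iota_j\sim\mathrm{Bernoulli}(p_j)$;
- for each $j$, $d$ samples from $\mathcal N(0,\Sigma_j)$, whose empirical second-moment matrix we call $A_j$.

Let $\phi_H(t)=Ht^2/2$ for $0\le t\le1/H$, and $\phi_H(t)=t-1/(2H)$ for larger $t$. Write $\phi=\phi_H$. The client's basic loss is

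$$g(x)=-\langle w,x\rangle+\sum_j\iota_j\,\phi(\|x\|_{A_j}).$$

Except with probability $Ce^{-d/C}$, we have $\|w\|\le2$ and $\|A_j\|\le9$ for all $j$. Then $g$ is convex, $5J$-Lipschitz and $9JH$-smooth. On the exceptional event, replace $g$ by zero. The actual loss is

$$\frac1{14J}\Big(g(x)+5J\,\phi_1\big((\|x\|-1)_+\big)\Big),$$

which satisfies both assumptions.

Projecting a model onto the ball of radius $2$ cannot increase this loss, so we may assume $\|x^r\|\le2$. The radial term is nonnegative and vanishes at every comparator. The exceptional event changes expected regret by at most $CBme^{-d/C}$. It therefore suffices to show expected regret at least $m\sqrt B/4$ for the unmodified losses $g$.

*The comparator.* Let $\mathcal U$ be the orthogonal complement of the first $2J$ layers of all the bases. Its dimension is at least $d/2$. Let $u$ be the normalized projection of $\sum_bv_b$ onto $\mathcal U$. Then $\mathbb E\langle u,\sum_bv_b\rangle\ge0.6\sqrt B$, and $\|u\|_{\Sigma_j}\le1/d$ for every $j$. The expected total loss of $u$ is at most

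$$-0.6\,m\sqrt B+mBJ/d\le-m\sqrt B/2.\tag{8}$$

*The protocol.* Let $\bar x_b$ be the average model in phase $b$. Given $\theta$, each model is independent of the records of its own round. We also have $\mathbb E\|x\|_{A_j}\ge\|x\|_{\Sigma_j}/2$ and $\phi(t/2)\ge\phi(t)/4$. By Jensen's inequality, the protocol's expected total loss is at least

$$m\,\mathbb E\Big[-\sum_b\langle v_b,\bar x_b\rangle+\frac14\sum_jp_j\sum_b\phi(\|\bar x_b\|_{\Sigma_j})\Big].\tag{9}$$

We bound both terms through the eigenvalues $\sigma_1^2\ge\sigma_2^2\ge\cdots$ of $X=\sum_b\bar x_b\bar x_b^\top$.

#### Step 3: the reward

We claim that

$$\mathbb E\sum_b\langle v_b,\bar x_b\rangle\le\Gamma\lambda\sum_j2^j\,\mathbb E\sigma_{2^j}+1/d.\tag{10}$$

The posterior mean of $v_b$ given all records is $\sum_cw_c/(mn\tau+1)$, where $c$ ranges over the clients of phase $b$. Hence every bounded function $Y$ of the transcript satisfies

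$$\mathbb E\langle Y,v_b\rangle=\mathbb E\Big\langle Y,\sum_c(w_c-v_b)\Big\rangle.$$

Let $\hat v_b$ be the conditional mean of $v_b$ given the transcript through the last release of phase $b$. Put $\lambda'=C_1J^2\lambda\le1$. Apply Lemma A.1 with $a=d^{-1/2}$ and $Y=\mathbf 1\{\|\hat v_b\|>\lambda'\}\hat v_b/\|\hat v_b\|$. It gives

$$\mathbb E(\|\hat v_b\|-\lambda')_+\le\lambda'd^{-3}.$$

Let $\tilde v_b$ be $\hat v_b$ clipped to norm $\lambda'$. Replacing $v_b$ by $\tilde v_b$ on the left of (10) costs at most $2Bd^{-3}$.

The transcript through the last release of phase $b-1$ is independent of $v_b$. Given that transcript, the mean of $\tilde v_b\tilde v_b^\top$ is therefore at most $I/d$. Apply the Golden–Thompson inequality successively, using $e^A\preceq I+2A$ for $0\preceq A\preceq I$. This yields

$$\mathbb E\operatorname{tr}\exp\Big(\sum_b\frac{\tilde v_b\tilde v_b^\top}{\lambda'^2}\Big)\le d\exp\Big(\frac{2B}{d\lambda'^2}\Big).$$

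By (7) and Markov's inequality, the matrix with columns $\tilde v_b$ has operator norm at most $\sqrt{6J}\,\lambda'\le\Gamma\lambda$, except with probability $d^{-3}$. For $B=1$ this norm bound is trivial.

Duality of the operator and nuclear norms, together with $\sum_i\sigma_i\le\sum_j2^j\sigma_{2^j}$, now gives (10).

#### Step 4: the penalty

Put $\psi(t)=\phi(t)+t^2$. We claim that, for every $j$,

$$\frac14\,\mathbb E\sum_b\phi(\|\bar x_b\|_{\Sigma_j})\ge\frac{2^j}\Gamma\,\mathbb E\psi(\sigma_{2^j})-1/d.\tag{11}$$

Drop the index $j$ from $\Sigma_j$, $\Pi_{j,l}$, $p_j$ and $\iota_j$. Let $\sigma=\sigma_{2^j}$, and let $P$ project onto the top $2^j$ eigenvectors of $X$.

*A deterministic bound.* We first show that

$$\sum_b\phi(\|\bar x_b\|_\Sigma)\ge\tfrac18\psi(\sigma)\langle P,\Sigma\rangle.\tag{12}$$

We may assume $\sigma>0$. Let $\vartheta(t)=\sigma^2t/(t+\sigma^2)$. Form $X'$ by deleting from $X$ the terms with $\|\bar x_b\|_\Sigma>\sigma$, and let $k$ be their number. The matrix $\vartheta(X)-\vartheta(X')$ has rank at most $k$ and norm at most $\sigma^2$. Moreover $\vartheta(X')\preceq X'$, $\vartheta(X)\succeq\sigma^2P/2$ and $0\preceq\Sigma\preceq I$. Thus

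$$\tfrac12\sigma^2\langle P,\Sigma\rangle\le\langle X',\Sigma\rangle+k\sigma^2=\sum_b\min\{\|\bar x_b\|_\Sigma^2,\sigma^2\}.$$

Since $\phi(t)\ge\phi(\sigma)\min\{t^2/\sigma^2,1\}$, the left side of (12) is at least $\frac12\phi(\sigma)\langle P,\Sigma\rangle$. Since $\phi(t)\ge3t^2/8$ on $[0,2]$, it is also at least $\frac38\sigma^2\langle P,\Sigma\rangle$. Averaging these two bounds gives (12).

*The transcript cannot avoid the top layer.* Let $Y$ be a bounded symmetric matrix determined by the transcript. Take a basis vector $o$ in layer $l$ and a basis vector $o'$ in layer $l+1$. Rotate them in their plane, so that $\dot o=o'$ and $\dot o'=-o$.

By Haar invariance, the average of $o^\top\mathbb E[Y\mid\theta]\,o'$ has zero derivative along this rotation. For one sample from $\mathcal N(0,\Sigma)$, the log-density has derivative $\upsilon\upsilon'/\sqrt2$, where $\upsilon,\upsilon'$ are its standardized coordinates along $o,o'$. Differentiating and summing over all $d_0^2$ pairs gives

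$$d_0\,\mathbb E\langle Y,\Pi_l-\Pi_{l+1}\rangle=\mathbb E\Big\langle\tilde Y,\sum_cS_c\Big\rangle.$$

Here $\tilde Y$ has entries $o^\top Yo'$, so $\|\tilde Y\|_F\le\|Y\|_F$. The corresponding entry of $S_c$ is $\iota_c/\sqrt2$ times the sum of $\upsilon\upsilon'$ over the client's $d$ samples. The factor $\iota_c$ may be included because the samples do not affect the loss when $\iota_c=0$.

Given $\theta$, the matrix $S_c$ has mean zero, $\mathbb E|\langle S_c,w\rangle|\le p\sqrt d\,\|w\|_F$ and $\mathbb E\|S_c\|_F^2\le pd^3$. Lemma A.1 applies with $a=p\sqrt d$ and $R'=Bm$, and gives

$$|\mathbb E\langle Y,\Pi_l-\Pi_{l+1}\rangle|\le C_1J^2Q\,pB\lambda\,\big(\mathbb E\|Y\|_F+d^{-3}\sup\|Y\|_F\big).$$

Now use

$$\Sigma\succeq\Pi_1=\frac IQ+\sum_{l<Q}\frac{Q-l}Q(\Pi_l-\Pi_{l+1}),$$

together with $pB\lambda\le2^{j/2}/\Gamma$ and $\Gamma\ge2C_1J^2Q^3$. We obtain

$$\mathbb E\langle Y,\Sigma\rangle\ge\frac{\mathbb E\operatorname{tr}Y}Q-\frac{2^{j/2}}{2Q}\big(\mathbb E\|Y\|_F+d^{-3}\sup\|Y\|_F\big).$$

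Take $Y=\psi(\sigma)P$. Then $\operatorname{tr}Y=2^j\psi(\sigma)$, $\|Y\|_F=2^{j/2}\psi(\sigma)$ and $\psi(\sigma)\le6B$. With (12) and $\Gamma\ge64Q$, this proves (11).

#### Step 5: conclusion

By (9)–(11), the protocol's expected total loss is at least

$$-m\Big(\sum_j2^jE_j+\frac{J+1}d\Big),\qquad E_j=\sup_{t\ge0}\Big\{\Gamma\lambda t-\frac{p_j}\Gamma\psi(t)\Big\}.$$

Suppose first that $p_j\ge\Gamma^2\lambda$. The conjugate of $\phi$ equals $y^2/(2H)$ on $[0,1]$, so $E_j\le\Gamma^3\lambda^2/(Hp_j)$. Since $1/p_j\le1+\Gamma B\lambda2^{-j/2}$, these indices contribute at most

$$\big(2\Gamma^3B\lambda^2+4\Gamma^4B^{3/2}\lambda^3\big)/H.$$

Suppose next that $p_j<\Gamma^2\lambda$. Then $p_j=2^{j/2}/(\Gamma B\lambda)$ and $2^{j/2}<\Gamma^3B\lambda^2$. Using $\psi(t)\ge t^2$ gives $E_j\le\Gamma^3\lambda^2/p_j$, so these indices contribute at most $4\Gamma^7B^2\lambda^5$.

By (7), $\sum_j2^jE_j\le12\sqrt B/\Gamma$. The protocol's expected total loss is therefore at least $-m\sqrt B/4$. Comparing with (8), its expected regret is at least $m\sqrt B/4$. Some fixed stream does at least as badly as this average, which proves (b) and (c). ∎

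### E. Minimax regret: proof of Corollary IV.8

The upper bound is Theorem IV.6. For the lower bound we may take $H=1$. Use Theorem IV.7(b) if $R\le\kappa$, and (a) if $R\ge\kappa^3$. In the remaining case $1\le R/\kappa\le R^{2/3}\le d^{2/5}$, so (c) applies. ∎

### F. Matrix factorization: proof of Proposition IV.9

First let all losses equal $-x_1$ for $R_1=\min\{R,\lceil1/\tilde\eta\rceil\}$ rounds, and zero afterwards. Then $\mathbb Ex_1^r=\tilde\eta r$ for $r<R_1$. The expected regret is

$$R_1-\tilde\eta R_1(R_1-1)/2\ge R_1/2.$$

Next let all losses equal $\phi_H(\|x\|)$. The $r$-th column of $\mathbf C$ is orthogonal to $b^1,\dots,b^{r-1}$ and has inner product $1$ with $b^r$. Hence $b^r$ is at distance at least $1/\gamma$ from their span.

Given $b^1\boldsymbol\xi,\dots,b^{r-1}\boldsymbol\xi$, the model $x^r$ is therefore an isotropic Gaussian with coordinate standard deviation at least $\tilde\eta\kappa/\sqrt d$. The loss is even and convex, so removing the mean can only decrease its expectation. By Jensen's inequality, the expected regret is at least

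$$(R-1)\,\phi_H(\tilde\eta\kappa/2)\ge\frac R{16}\min\{H\tilde\eta^2\kappa^2,\ \tilde\eta\kappa\}.$$

Let $\Xi=\min\{\sqrt{\kappa R},(H\kappa^2R)^{1/3}\}$. If $\tilde\eta\le1/\Xi$, the first stream gives regret at least $\min\{R,\Xi\}/2$. Otherwise the second gives at least $\Xi/16$. ∎
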